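# The Price of Dimension-Free Differential Privacy in Compressed Distributed Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what $(\epsilon,\delta)$-differential privacy costs in distributed stochastic nonconvex optimization when the guarantees may not depend on the dimension. We first show that erasing compressed messages at random, a recent proposal for obtaining such guarantees, does not protect a whole run. We then erase samples instead. For compressors with both relative and absolute errors, this gives $(0,\delta)$-differential privacy with the convergence rate $\mathcal O(1/\sqrt{n\delta T})$, where $n$ agents receive $T$ samples each. Under the Polyak–Łojasiewicz (P–Ł) condition the rate is $\mathcal O(1/(n\delta T))$. Our main result is that both rates are optimal, including their dependence on the problem constants. The lower bounds hold for every $\epsilon$ and every randomized first-order algorithm, even one that pools the data, reuses samples, and publishes only its final point. Thus, in high dimension, no first-order private method improves on discarding all but a fraction $\delta$ of the data by more than a constant factor in the worst case.

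## I. Introduction

In distributed optimization, networked agents minimize the average of their cost functions by exchanging messages with their neighbors [2]. For smooth nonconvex costs, distributed stochastic gradient descent (SGD) drives the squared gradient norm to zero at the rate $\mathcal O(1/\sqrt{nT})$, a property known as linear speedup [3]. Building on Carmon *et al.* [4], Arjevani *et al.* [5] showed that this rate is optimal under bounded variance. Under the P–Ł condition, tight lower bounds are due to Yue *et al.* [6] for exact gradients and to Ou and Wang [7] for stochastic gradients.

Linear speedup survives the compression of messages [8], [9]. Since many compressors are random, they have also been used as a source of $(0,\delta)$-differential privacy [11]. Recently, Xie *et al.* [1] proposed the algorithm RCP-SGD for the general compressor class of [10], together with a transformation that replaces each message by zero with probability $q$. They state a privacy guarantee with $\delta=1-q$. This guarantee is unusual because it needs no bound on the gradients and does not involve the dimension. Moreover, $q$ does not enter the leading term of their rate. This raises a question: *what is the best convergence rate compatible with a dimension-free privacy guarantee, and can its leading term be independent of $\delta$?*

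The lower bounds known to us leave this open. Barber and Duchi [12] showed that $(0,\delta)$-private mean estimation from $N$ samples of variance $\sigma^2$ has squared error $\Omega(\sigma^2/(\delta N))$. Next to $1/\sqrt N$, this is a lower-order term. Ullah *et al.* [13] studied the same privacy notion for convex problems. They analyzed subsampled SGD and gave a lower bound of the same order for outputs with bounded density. Tracing attacks are known for mean estimation [14] and convex optimization [15], and the lower bound for private stationary points in [16] also comes from a convex problem. The oracle lower bounds of Menart and Nikolov [17] likewise concern convex costs.

We answer the question in three steps.

1. Message erasure protects one message but not a run. After $T$ iterations, RCP-SGD can require $\delta\ge1-q^{T-2}$, whatever $\epsilon$ is (Theorem 1).
2. Sample erasure protects the whole run, on every connected graph and for every compressor in the class of [1]. It attains the rates $\mathcal O(1/\sqrt{n\delta T})$ and, under the P–Ł condition, $\mathcal O(1/(n\delta T))$ (Theorem 2). This step combines known techniques.
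3. Our main contribution is a pair of matching lower bounds, without logarithmic losses (Theorems 3 and 4). The best possible speedup is therefore $n\delta$ rather than $n$. Neither a larger $\epsilon$, a trusted server, nor repeated passes over the data can improve it.

Section II formulates the problem and examines message erasure. Section III gives the algorithm, Section IV the lower bounds, and Section V the conclusion. All proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm. It means the operator norm for Jacobians and Hessians, and the Frobenius norm for matrix variables. We write $[M]=\{1,\dots,M\}$, and $\mathbf 1\{\cdot\}$ is an indicator. The letters $c$ and $C$ denote positive universal constants whose values may change.

## II. Preliminaries and Problem Formulation

### A. Distributed Stochastic Optimization

The $n$ agents are the vertices of an undirected graph, and they solve
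$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).$$
At each iteration $k=0,\dots,T-1$, agent $i$ receives one sample $\xi_{i,k}\sim\mathcal D_i$ and may send one compressed vector to its neighbors. At the end the network outputs a point $\hat x$. We use the assumptions of [1], with positive constants $L,\sigma,\Delta,\nu$.

**Assumption 1.** The graph is connected, and each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The samples are independent. For all $i$ and $x$, $\mathbb E\nabla F_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.** With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$.

**Assumption 4** (P–Ł condition). For all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$, where $\nu\le L$.

### B. Differential Privacy and Compression Method

**Definition 1.** Let $\epsilon\ge0$ and $\delta\in(0,1]$. A randomized function $\mathbb M$ of the data is $(\epsilon,\delta)$-differentially private if
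$$\mathbb P\{\mathbb M(\mathcal S)\in\mathcal H\}\le e^\epsilon\,\mathbb P\{\mathbb M(\mathcal S')\in\mathcal H\}+\delta\tag{1}$$
for all measurable $\mathcal H$ and all datasets $\mathcal S,\mathcal S'$ that differ in one sample.

Our algorithm will satisfy (1) for all its messages and its output jointly. Our lower bounds require (1) only for the output.

**Assumption 5.** There are $\varphi\in(0,1]$, $r>0$ and $\sigma_{\mathcal C}\ge0$ such that the compressor satisfies
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\sigma_{\mathcal C}\qquad\text{for all }x.$$

The transformed compressor $\mathcal C'$ of [1] returns $0$ with probability $q\in(0,1)$ and $\mathcal C(x)$ otherwise. One use of $\mathcal C'$ is $(0,1-q)$-differentially private. However, a sample remains in the state of an agent after a message has been erased.

**Theorem 1.** *Let $d=1$, $\mathcal C(x)=x$, and $F_i(x,\xi)=(x-\xi)^2/2$ with $\xi\in\{0,1\}$. Run RCP-SGD from zero for $T\ge3$ iterations with $\mathcal C'$ and step sizes in $(0,1)$. If its sequence of messages is $(\epsilon,\delta)$-differentially private, then $\delta\ge1-q^{T-2}$.*

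*Proof.* See Appendix C. ∎

**Remark 1.** The example also applies to the per-agent definition in [1], with the received messages fixed at zero. Hence the value $\delta=1-q$ in [1, Theorem 4] is valid for a single message but not for the sequence of messages. Theorem 1 does not concern the convergence results of [1].

## III. Compressed SGD with Sample Erasure

### A. Algorithm Description

We apply erasure before a sample can enter the state. Algorithm 1 combines subsampling, as in [13], with the repeated compression of residuals from [9]. It rescales the input of the compressor to control the absolute error, as in [1]. Let $B=\lceil1/\delta\rceil$ and $\Upsilon=n(n+s)$.

**Algorithm 1** (Sample-erasure SGD). The inputs are positive integers $E,s,b_0,\dots,b_{E-1}$ and a scale $h>0$. Every agent sets $x_0=0$. For $e=0,\dots,E-1$:

1. Agent $i$ divides its next $Bb_e$ samples into blocks of $B$. It keeps one uniformly chosen sample per block and erases the others unread. Let $g_{i,e}$ be the average gradient of the kept samples at $x_e$.
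2. Agent $i$ sets $u^0=0$ and $u^{l+1}=u^l+\frac hr\,\mathcal C\big((g_{i,e}-u^l)/h\big)$ for $0\le l<s$. Let $\hat g_{i,e}=u^s$.
3. The agents take turns pipelining their $s$ compressed vectors along a spanning tree. This needs at most $\Upsilon$ iterations, during which arriving samples are erased.
4. Every agent computes $\hat g_e=\frac1n\sum_i\hat g_{i,e}$ and $x_{e+1}=x_e-\hat g_e/(2L)$.

### B. Convergence and Privacy Analysis

Let $\zeta^2\ge\frac1n\sum_i\|\nabla f_i(0)\|^2$ and $\Gamma=\sigma^2+2\zeta^2+4T(L\Delta+T\sigma^2)$. Choose
$$s=\Big\lceil\frac1\varphi\ln\frac{2nT\Gamma}{\sigma^2}\Big\rceil,\qquad h^2\sigma_{\mathcal C}\le\frac{\varphi\sigma^2}{2nT},\qquad\bar b=\frac T{2B},\qquad\bar E=\Big\lfloor\frac T{2(B+\Upsilon)}\Big\rfloor.\tag{2}$$

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold and $\bar E\ge1$. In both cases below, Algorithm 1 stops within $T$ iterations, and its messages and output are jointly $(0,\delta)$-differentially private.*

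*(i) Let $E=\min\{\bar E,\lceil\sqrt{L\Delta n\bar b}/\sigma\rceil\}$ and $b_e=\lceil\bar b/E\rceil$, and draw $\hat x$ uniformly from $x_0,\dots,x_{E-1}$. Then*
$$\mathbb E\|\nabla f(\hat x)\|^2\le16\sqrt{\frac{L\Delta\sigma^2}{n\delta T}}+\frac{16\sigma^2}{n\delta T}+\frac{16L\Delta(B+\Upsilon)}T.$$

*(ii) Suppose Assumption 4 also holds. Let $a=\nu/(2L)$, $E=\bar E$, $b_e=\lceil\frac{a\bar b}2(1-\frac a2)^{E-1-e}\rceil$ and $\hat x=x_E$. Then*
$$\mathbb Ef(\hat x)-f^*\le\frac{64L\sigma^2}{\nu^2n\delta T}+\Delta\exp\Big(-\frac{\nu T}{8L(B+\Upsilon)}\Big).$$

*Proof.* See Appendix D. ∎

**Remark 2.** With the other parameters fixed, $\Upsilon=\mathcal O(\ln T)$, so the first term of each bound dominates for large $T$. That term does not depend on the dimension, the graph or the compressor. We have not optimized the other terms.

## IV. Sample Erasure Is Optimal

### A. Lower Bounds

Algorithm 1 ignores most of its data, and one might hope to do better by adding noise or by reusing samples. The following class allows both.

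**Definition 2.** A *$Q$-query algorithm* is a randomized algorithm that knows the loss function and accesses the pooled $nT$ samples through at most $Q$ adaptive queries. A query names a point $x\in\mathbb R^d$ and a position $(i,k)$, and returns $F_i(x,\xi_{i,k})$ and $\nabla F_i(x,\xi_{i,k})$. Positions may be repeated. The output is an arbitrary point $\hat x\in\mathbb R^d$.

In the next two theorems, $\epsilon\ge0$, $\delta\in(0,1]$, $Q\ge\max\{nT,2\}$, and $d\ge(1+\epsilon)Q^C$. All agents have the same loss $F$ and the same data distribution, and $F$ is infinitely differentiable in $x$.

**Theorem 3.** *Suppose $n\delta T\ge\max\{L\Delta/\sigma^2,\ \sigma^2/(L\Delta)\}$. There is a loss $F$ such that, for every $Q$-query algorithm with $(\epsilon,\delta)$-differentially private output, some data distribution satisfies Assumptions 1–3 and*
$$\mathbb P\Big\{\|\nabla f(\hat x)\|^2\ge c\sqrt{\frac{L\Delta\sigma^2}{n\delta T}}\Big\}\ge\frac12.$$

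**Theorem 4.** *Suppose $L/\nu\ge C$ and $n\delta T\ge\max\{L/\nu,\ L\sigma^2/(\nu^2\Delta)\}$. There is a loss $F$ such that, for every $Q$-query algorithm with $(\epsilon,\delta)$-differentially private output, some data distribution satisfies Assumptions 1–4 and*
$$\mathbb P\Big\{f(\hat x)-f^*\ge\frac{cL\sigma^2}{\nu^2n\delta T}\Big\}\ge\frac12.$$

*Proof of Theorems 3 and 4.* See Appendix E. ∎

**Remark 3.** These bounds match the leading terms of Theorem 2. For $\epsilon=0$ and one query per sample, [5] and [12] together give a lower bound of order $\sqrt{L\Delta\sigma^2/(nT)}+\sigma^2/(n\delta T)$, in which privacy is asymptotically free. Theorem 3 improves this by the factor $\delta^{-1/2}$ for large $T$. Under the P–Ł condition, [7] and [12] give $(L/\nu+1/\delta)\,\sigma^2/(\nu nT)$. Theorem 4 replaces the sum $L/\nu+1/\delta$ by the product. Neither theorem weakens as $Q$ or $\epsilon$ grows, apart from the required dimension.

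**Remark 4.** The required dimension is a polynomial of large degree, and we make no claim about small $d$. The theorems concern access through values and gradients, so they do not cover algorithms that read the description of a sample. As in [1], the constant $L$ refers to the expected costs, and individual sample losses may have larger curvature.

### B. Proof Sketch

Let $N=nT$. As in [4], [5], the objective is a chain of $K$ coordinates that must be discovered in order. Only an *informative* sample, which occurs with probability $p$, reveals the next coordinate. The variance is of order $1/p$.

We give each sample a label and attach *marks* to its gradient in auxiliary coordinates. The marks record this label and all labels detected in the query point. A sample whose own label is detected reveals no new coordinate. Disabling identified samples is an idea from adaptive data analysis [18]. We show that every reachable point that has advanced $j$ coordinates displays at least $j$ informative labels. Privacy lets each label be displayed with probability about $\delta$, as in tracing arguments [14], [15]. Hence the output advances only about $\delta pN$ coordinates.

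The difficulty is to make the marks impossible to remove. First, the algorithm can subtract gradients from one another, so we encode different sets of labels by nearly orthogonal vectors. Second, a smooth loss that detects a mark exposes it through its own gradient. We therefore store each mark on a path of $Q+2$ blocks and detect only differences between neighboring blocks. The gradient of this detector preserves the sum of the blocks, and $Q$ queries cannot reach the end of the path. Finally, a partition of unity with $N+1$ members keeps the number of encoded sets polynomial.

## V. Conclusion

We determined the optimal dimension-free rates of differentially private distributed stochastic optimization under bounded variance. They are $\sqrt{L\Delta\sigma^2/(n\delta T)}$ for smooth nonconvex costs and $L\sigma^2/(\nu^2n\delta T)$ under the P–Ł condition. Erasure attains both when it is applied to samples rather than messages. It remains open how small the dimension must be before other mechanisms do better, and what the rates are for uniformly smooth sample losses.

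## Appendix A. Supporting Lemmas

The first lemma is a version of the random rotation argument of [4], [5] for linear spans.

**Lemma 1.** *Let $Q\ge2$ and $\eta,\beta\in(0,1)$. Let $U$ consist of the first $D$ columns of a uniformly random orthogonal $d\times d$ matrix $O$. In rounds $t=1,\dots,Q+1$, a randomized player chooses $x_t\in\mathbb R^d$, is told $U^\top x_t$, chooses $g_t\in\mathbb R^D$, and is told $Ug_t$. If $d\ge CQ(D+\ln(Q/\beta))/\eta^2$, then with probability at least $1-\beta$,*
$$\operatorname{dist}\big(U^\top x_t,\ \operatorname{span}\{g_l:l<t\}\big)\le\eta\|x_t\|\qquad\text{for all }t.$$

*Proof.* Fix the player's randomness, and reveal all of $O^\top x_t$ in round $t$. The history before round $t$ determines $O^\top$ on $X_t=\operatorname{span}\{x_l,Ug_l:l<t\}$. Given this history, $O^\top$ is a uniformly random isometry from $X_t^\perp$ onto $(O^\top X_t)^\perp$. This follows by induction, since a uniform isometry conditioned on the image or preimage of one vector is uniform between the orthogonal complements.

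Let $v_t$ be the normalized component of $x_t$ orthogonal to $X_t$, or zero if there is none. The nonzero $v_t$ are orthonormal. For each of them, $O^\top v_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2Q\ge d/2$. Thus the conditional mean of $\|U^\top v_t\|^2$ is at most $2D/d$. By concentration on the sphere and a union bound, $\sum_t\|U^\top v_t\|^2\le\eta^2/2$ with probability at least $1-\beta$.

By induction, $x_t=v+Ug$ with $v\in\operatorname{span}\{v_l:l\le t\}$ and $g\in\operatorname{span}\{g_l:l<t\}$. On the event above, $\|U^\top x_t-g\|=\|U^\top v\|\le\eta\|v\|/\sqrt2$. Also $\|x_t\|^2\ge\|(I-UU^\top)v\|^2\ge\|v\|^2/2$, which gives the claim. ∎

**Lemma 2.** *Let $M,P\ge1$ be integers and $J=12MP^2$. There are unit vectors $c_S\in\mathbb R^J$, one for each $S\subseteq[M]$, such that $\|\sum_S\alpha_Sc_S\|\ge\frac12\max_S|\alpha_S|$ whenever at most $P$ coefficients are nonzero.*

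*Proof.* Draw the vectors independently and uniformly from $\{\pm J^{-1/2}\}^J$. By Hoeffding's inequality, a given pair has inner product exceeding $1/(2P)$ in absolute value with probability at most $2e^{-3M/2}$. There are fewer than $4^M/2$ pairs, so some draw has no such pair. For that draw, take the inner product of $\sum_S\alpha_Sc_S$ with the vector whose coefficient is largest in absolute value. ∎

## Appendix B. Auxiliary Results

This appendix constructs the hard instance. Fix integers $N\le Q$ and $1\le K\le16\delta N$, and put $p=K/(16\delta N)$. We write $\mathrm{poly}$ for a quantity that is at most $Q^C$ and depends neither on $d$ nor on the number $M$ of labels chosen below. Both $K$ and $1/p$ are such quantities.

### 1) The objective

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let
$$\chi(t)=2\int_{-\infty}^t\big(1-\psi(|v|/4)\big)\,dv.$$
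Then $0\le\chi\le16$, $\chi'\ge0$, $\chi'=2$ on $[-2,2]$, and $\chi$ is concave on $[0,\infty)$. For $y\in\mathbb R^K$ and $b\in\{0,1\}$, with $y_0=1$, define
$$H(y)=-\sum_{j=1}^K\psi(y_{j-1})\chi(y_j),$$
$$\Phi(y)=-\sum_{j=1}^K\psi(y_{j-1})\chi(y_j)\Big[1-\psi\Big(\sum_{l\ge j}\psi(2|y_l|)^2\Big)\Big],\qquad H_b=H+\Big(\frac bp-1\Big)\Phi.$$
This is a variant of the stochastic chain of [5].

**Lemma 3.** *(i) We have $-16K\le H\le0$, $\|\nabla H\|\le C\sqrt K$, $\|\nabla^2H\|\le C$, $|\Phi|+\|\nabla\Phi\|\le C$ and $\|\nabla^2\Phi\|\le CK^2$.*

*(ii) Let $l\ge0$ be an integer. If $|y_j|<\frac14$ for all $j>l$, then $\partial_jH_b(y)=0$ for all $j>l+b$.*

*Proof.* (i) The first and second partial derivatives of every summand are bounded, and $\nabla^2H$ is tridiagonal. This gives the bounds on $H$, its derivatives, and $\nabla^2\Phi$.

The $j$th summand of $\Phi$ is nonpositive and vanishes outside $\{y_{j-1}>\frac12,\ |y_l|<\frac12\text{ for all }l\ge j\}$. Hence its gradient also vanishes outside this set. These sets are disjoint, so it suffices to bound one summand. The gradient of its bracket vanishes unless the inner sum is at most $1$. In that case its norm is at most $C(\sum_{l\ge j}\psi(2|y_l|)^2)^{1/2}\le C$.

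(ii) Near $y$, the summands with $j\ge l+2$ vanish, and $\psi(2|y_j|)=0$ for $j>l$. Hence $H_b$ depends only on the first $l+1$ coordinates. The $(l+1)$st summands of $H$ and $\Phi$ coincide, so $H_0=H-\Phi$ depends only on the first $l$. ∎

Let $R=C_1\sqrt K$ for a large universal constant $C_1\ge6$, and let
$$\rho(x)=\big(1-\psi(\|x\|/(2R))\big)x.$$
Then $\rho(x)=x$ for $\|x\|\le R$, and $\|\rho(x)\|\le2R$ everywhere. The Jacobian of $\rho$ is bounded by $C$ and is $(C/R)$-Lipschitz, with $C$ independent of $C_1$.

**Lemma 4.** *Let $V\in\mathbb R^{d\times K}$ have orthonormal columns, and let $f(x)=H(V^\top\rho(x))+\frac12\|x\|^2$.*

*(i) The gradient of $f$ is $C$-Lipschitz, $f(0)-f^*\le16K$, and $\|\nabla f\|^2\ge(f-f^*)/R^2$.*

*(ii) If at least $K/2$ coordinates of $V^\top\rho(x)$ are less than $1$, then $\|\nabla f(x)\|\ge1$ and $f(x)-f^*\ge K/4$.*

*Proof.* Smoothness follows from Lemma 3(i) and the chain rule. Also $-16K\le f^*\le f(0)\le0$. Choose $C_1$ so that the gradient of $H(V^\top\rho(x))$ has norm at most $R/2$. For $\|x\|>R$ we then have $\|\nabla f(x)\|\ge\|x\|/2$ and $2K\le f(x)-f^*\le\|x\|^2$. This gives the remaining claims for such $x$.

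Now let $\|x\|\le R$ and $y=V^\top x$. The function $\ell(t)=t^2/2-\chi(t)$ satisfies $\ell'\le-1$ on $(-\infty,1]$, $\ell''\ge1$ on $[1,\infty)$, and $\ell'(2)=0$. In particular it is minimized at $2$, and $\ell(t)\ge\ell(2)+\frac12$ for $t\le1$. We have
$$f(x)\ge\tfrac12\|x-Vy\|^2+\sum_j\ell(y_j),$$
with equality if all $y_j\ge1$. Hence $f^*=K\ell(2)$, attained at $x^*=V(2,\dots,2)^\top$, and $f(x)-f^*\ge\frac12|\{j:y_j<1\}|$.

Suppose some $y_j<1$, and take the first such $j$. Then $\psi(y_{j-1})=1$, so the derivative of $f$ along the $j$th column of $V$ is at most $\ell'(y_j)\le-1$. Thus $\|\nabla f(x)\|\ge1$, while $f(x)-f^*\le R^2/2+16K\le R^2$.

Otherwise $x$ lies in the convex set $\{\|x\|\le R,\ \min_jy_j\ge1\}$. This set contains $x^*$, and $f$ is $1$-strongly convex on it. Thus $\|\nabla f(x)\|^2\ge2(f(x)-f^*)$. ∎

### 2) The sample losses

Put
$$P=Q(N+1),\qquad\theta=\frac1{30P\sqrt{KN}\,(Q+2)^2},$$
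and take the vectors $c_S$ from Lemma 2. We use the variable $w=(y,z)\in\mathbb R^D$. Here $y\in\mathbb R^K$, and $z$ consists of blocks $z_{a,m,k}\in\mathbb R^{K\times J}$ for $a,m\in[M]$ and $0\le k\le Q+1$. Thus $D=K+M^2(Q+2)KJ$. We write $z_{a,m}=(z_{a,m,k})_k$ and also regard $H$ and $H_b$ as functions of $w$.

*Marks.* For $m\in S\subseteq[M]$, define the linear map
$$\Lambda_{S,m}w=y+\frac1{\sqrt{K|S|}}\sum_{a\in S}z_{a,m,0}\,c_S\ \in\mathbb R^K.$$
Let $\lambda_{S,m,j}\in\mathbb R^D$ be its $j$th row. The $y$-part of this row is the $j$th unit vector $e_j$. Its block $(a,m,0)$ is $e_jc_S^\top/\sqrt{K|S|}$ for $a\in S$, and its other blocks vanish. By the Cauchy–Schwarz inequality,
$$\|\Lambda_{S,m}w-y\|^2\le\sum_{a\in S}\|z_{a,m,0}\|^2.\tag{3}$$

*Detectors.* Define
$$u_{a,m}(z)=\sum_{k=0}^Q\psi\Big(\frac{\|z_{a,m,k}-z_{a,m,k+1}\|^2}{\theta^2}\Big),\qquad\tau_a=\sum_{m\in[M]}(u_{a,m}+u_{m,a}).\tag{4}$$
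The set of labels *displayed* by $w$ is $A(w)=\{a:\tau_a(z)\ge1\}$.

*Partition of unity.* For $i=0,\dots,N$, let $\mu_i=(i+\frac12)/(N+1)$ and
$$S_i=\{a:\tau_a>\mu_i\},\qquad\omega_i=\prod_{a\in[M]}\psi\big(2(N+1)|\tau_a-\mu_i|\big),\qquad\pi_i=\omega_i\prod_{l<i}(1-\omega_l).$$
The $\pi_i$ are smooth and nonnegative, and $\sum_i\pi_i=1-\prod_i(1-\omega_i)\le1$. If at most $N$ of the $\tau_a$ are nonzero, one of the $N+1$ intervals $(\frac i{N+1},\frac{i+1}{N+1})$ contains none of them. The corresponding $\omega_i$ equals $1$, so in this case $\sum_i\pi_i=1$.

*Losses.* For a label $m\in[M]$ and a bit $b\in\{0,1\}$, define
$$G_{m,b}(w)=H_b(y)+\sum_{i=0}^N\pi_i(z)\Big[\mathbf 1\{m\notin S_i\}\,H_b\big(\Lambda_{S_i\cup\{m\},m}w\big)-H_b(y)\Big].\tag{5}$$
For each $i$ and near any point, either $S_i$ is constant or $\pi_i$ vanishes identically. Hence $G_{m,b}$ is $C^\infty$, and we may differentiate (5) with the sets $S_i$ held fixed.

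Let $m$ be uniform on $[M]$, let $b$ be an independent Bernoulli$(p)$ variable, and put $\bar G=\mathbb EG_{m,b}$. To remove a small bias we add one more loss. With $p_*=1/(16N)$, let
$$G_*=H+\frac{1-p_*}{p_*}(H-\bar G).$$
A random *type* $\vartheta$ equals $*$ with probability $p_*$, and is otherwise distributed as $(m,b)$. Then $\mathbb EG_\vartheta=H$ exactly.

**Lemma 5.** *One can choose $M$ with $8N^2\le M\le Q^C$ so that $\mathbb E\|\nabla G_\vartheta(w)-\nabla H(w)\|^2\le C/p$ whenever $\|w\|\le2R$.*

*Proof.* As a function of the numbers $u_{a,m}$, each $\pi_i$ has partial derivatives bounded by $CN^2$. The $u_{a,m}$ depend on disjoint groups of variables, and $\|\nabla u_{a,m}\|\le C\|z_{a,m}\|/\theta^2$. Therefore $\|\nabla\pi_i\|\le CN^2\|z\|/\theta^2\le\mathrm{poly}$.

Let $s_m^2=\sum_a(\|z_{a,m}\|^2+\|z_{m,a}\|^2)$, so that $\mathbb Es_m^2\le8R^2/M$. If $m\in S_i$, then $\tau_m>0$, which forces $s_m\ge\theta/2$. Thus $\mathbf 1\{m\in S_i\}\le2s_m/\theta$. Together with (3) and Lemma 3(i), this shows that each bracket in (5), and its gradient in $y$, is bounded by $\mathrm{poly}\cdot s_m$.

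The gradient of a bracket in $z$ is supported on the blocks with second index $m$. Its norm is at most $\sup\|\nabla H_b\|/\sqrt K\le C(1+b/p)$. Consequently
$$\nabla G_{m,b}=\nabla H_b+v_{m,b}+v'_{m,b},$$
where $v_{m,b}$ is supported on those blocks, $\|v_{m,b}\|\le C(1+b/p)$, and $\mathbb E\|v'_{m,b}\|^2\le\mathrm{poly}/M$.

By Lemma 3(i), $\mathbb E\|\nabla H_b-\nabla H\|^2\le C/p$. It follows that
$$\mathbb E\|\nabla G_{m,b}-\nabla H\|^2\le C/p+\mathrm{poly}/M.$$
The vectors $\mathbb E_bv_{m,b}$, for $m\in[M]$, are orthogonal and have norm at most $C$. Since $\mathbb EH_b=H$, we get $\|\nabla\bar G-\nabla H\|^2\le\mathrm{poly}/M$. The type $*$ therefore contributes at most $p_*^{-1}\,\mathrm{poly}/M$ to the variance. Taking $M$ to be a large power of $Q$ completes the proof. ∎

### 3) The marks cannot be removed

Call a list of $N$ types *regular* if it contains no $*$ and its labels are distinct. Fix a regular list, with label set $S^*$ and bits $(b_m)_{m\in S^*}$. Let $b(S)=\sum_{m\in S\cap S^*}b_m$ count the informative labels in $S$.

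Let $Z_t$ be the space of vectors $(0,z)$ with the following two properties:

- $z_{a,m,k}=0$ unless $a,m\in S^*$ and $k\le t$;
- $\sum_kz_{a,m,k}=0$ for all $a,m$.

A subspace is *$t$-admissible* if it has the form
$$W=\operatorname{span}\{\lambda_{S,m,j}:(S,m)\in\mathcal I,\ j\le\min(K,b(S))\}+Z_t,$$
where $\mathcal I$ consists of at most $t(N+1)$ pairs with $m\in S\subseteq S^*$. The subspace $\{0\}$ is $0$-admissible.

**Lemma 6.** *Let $t\le Q$, let $W$ be $t$-admissible, and let $w=(y,z)$ satisfy $\operatorname{dist}(w,W)\le\theta/4$. Put $A=A(w)$.*

*(i) We have $A\subseteq S^*$, and $|y_j|\le\frac1{10}$ for all $j>b(A)$.*

*(ii) If $t<Q$ and $m\in S^*$, then some $(t+1)$-admissible subspace contains both $W$ and $\nabla G_{m,b_m}(w)$.*

*Proof.* Take $w'=(y',z')\in W$ within $\theta/4$ of $w$. Write it as $\sum\alpha_{S,m,j}\lambda_{S,m,j}$ plus an element of $Z_t$, where $\alpha_{S,m,j}=0$ unless $(S,m)\in\mathcal I$ and $j\le b(S)$. The blocks of $z'$ vanish unless $a,m\in S^*$ and $k\le t$.

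**Step 1: the detectors.** Consider a summand of $u_{a,m}$ in (4) with $a\notin S^*$, or $m\notin S^*$, or $k>t$. Both of its blocks have norm at most $\theta/4$. Its argument is therefore at most $\frac14$, and it vanishes near $z$. Hence, near $z$, we have $\tau_a=0$ for all $a\notin S^*$, and so $\sum_i\pi_i=1$. In particular $A\subseteq S_i\subseteq S^*$ for every $i$.

The gradient of any other summand consists of two opposite blocks, at positions $k$ and $k+1\le t+1$. Thus
$$\nabla\pi_i(w)\in Z_{t+1}\qquad\text{for all }i.\tag{6}$$

**Step 2: labels that are not displayed.** Suppose $a\notin A$ or $m\notin A$. Then $u_{a,m}<1$, so consecutive blocks of $z_{a,m}$ differ by less than $\theta$. Since $t\le Q$, we also have $\|z_{a,m,Q+1}\|\le\theta/4$. Hence
$$\|z_{a,m,k}\|\le(Q+2)\theta\quad\text{and}\quad\|z'_{a,m,k}\|\le(Q+2)\theta\qquad\text{for all }k.\tag{7}$$
Elements of $Z_t$ do not contribute to $\sum_kz'_{a,m,k}$. The $j$th row of this sum is therefore
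$$\sum_{S\ni a}\frac{\alpha_{S,m,j}}{\sqrt{K|S|}}\,c_S^\top.$$
By (7), this row has norm at most $(Q+2)^2\theta$. At most $P$ of its coefficients are nonzero, so Lemma 2 applies. For any $S\not\subseteq A$, choosing $a\in S\setminus A$ gives
$$|\alpha_{S,m,j}|\le2\sqrt{KN}(Q+2)^2\theta=\frac1{15P}.$$

Now let $j>b(A)$. Every $S$ with $b(S)\ge j$ satisfies $S\not\subseteq A$. Since $y'_j=\sum_{(S,m)\in\mathcal I}\alpha_{S,m,j}$, we obtain $|y_j|\le\frac1{15}+\frac\theta4\le\frac1{10}$. This proves (i).

**Step 3: the new gradient.** By Step 1, near $w$ we have
$$G_{m,b_m}=\sum_{i:\,m\notin S_i}\pi_i\cdot\big(H_{b_m}\circ\Lambda_{S_i\cup\{m\},m}\big).$$
Fix $i$ with $m\notin S_i$, and put $S=S_i\cup\{m\}$. Then $m\notin A$, so (3) and (7) give
$$\|\Lambda_{S,m}w-y\|\le\sqrt N(Q+2)\theta\le\tfrac1{10}.$$
By (i) and $b(S_i)\ge b(A)$, the coordinates $j>b(S_i)$ of $\Lambda_{S,m}w$ are at most $\frac15$ in absolute value. By Lemma 3(ii), the gradient of $H_{b_m}\circ\Lambda_{S,m}$ at $w$ is a combination of the $\lambda_{S,m,j}$ with $j\le b(S_i)+b_m=b(S)$.

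Add these at most $N+1$ pairs $(S,m)$ to $\mathcal I$, and replace $Z_t$ by $Z_{t+1}$. In view of (6), this proves (ii). ∎

## Appendix C. The Proof of Theorem 1

In RCP-SGD [1], agent $j$ sends $\mathcal C'((x_{j,k}-x^c_{j,k})/h_k)$ at iteration $k$. With $\mathcal L$ the graph Laplacian and $v_{i,0}=x^c_{i,0}=0$, the updates are
$$\tilde x_{j,k}=x^c_{j,k}+h_k\,\mathcal C'\big((x_{j,k}-x^c_{j,k})/h_k\big),\qquad x^c_{j,k+1}=(1-\alpha_x)x^c_{j,k}+\alpha_x\tilde x_{j,k},$$
$$x_{i,k+1}=x_{i,k}-\eta_k\Big(\gamma_k\sum_j\mathcal L_{ij}\tilde x_{j,k}+\omega_kv_{i,k}+\nabla F_i(x_{i,k},\xi_{i,k})\Big),$$
$$v_{i,k+1}=v_{i,k}+\eta_k\omega_k\sum_j\mathcal L_{ij}\tilde x_{j,k}.$$
As long as all messages are zero, $\tilde x$, $x^c$ and $v$ vanish. In our example we then have $x_{i,k+1}=(1-\eta_k)x_{i,k}+\eta_k\xi_{i,k}$.

If all samples are zero, then all messages are zero. Now change $\xi_{1,1}$ to $1$. Until a nonzero message is sent, $x_{1,k}>0$ for $k\ge2$. Thus all messages are zero only if agent 1 erases at each of the iterations $2,\dots,T-1$. The event that some message is nonzero has probability $0$ on the first dataset and $1-q^{T-2}$ on the second. The claim follows from (1). ∎

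## Appendix D. The Proof of Theorem 2

In both cases $\sum_eb_e\le\bar b+E$, so the algorithm uses at most $B\bar b+E(B+\Upsilon)\le T$ iterations. Run it with the same random choices on two datasets that differ in one sample. The two runs coincide unless that sample is kept, which has probability at most $1/B\le\delta$. This proves privacy.

Smoothness and the update rule give
$$f(x_{e+1})\le f(x_e)-\frac{\|\nabla f(x_e)\|^2}{4L}-\frac L2\|x_{e+1}-x_e\|^2+\frac{\|\hat g_e-\nabla f(x_e)\|^2}{4L}.\tag{8}$$
We prove by induction that
$$\mathbb E\|\hat g_e-\nabla f(x_e)\|^2\le\frac{4\sigma^2}{nb_e}.\tag{9}$$
Suppose (9) holds before epoch $e$. Summing (8) and using the Cauchy–Schwarz inequality gives $L^2\mathbb E\|x_e\|^2\le2T(L\Delta+T\sigma^2)$. Hence
$$\frac1n\sum_i\mathbb E\|g_{i,e}\|^2\le\sigma^2+2\zeta^2+2L^2\mathbb E\|x_e\|^2\le\Gamma.$$
Assumption 5 gives $\mathbb E\|g_{i,e}-u^{l+1}\|^2\le(1-\varphi)\mathbb E\|g_{i,e}-u^l\|^2+h^2\sigma_{\mathcal C}$. By (2),
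$$\frac1n\sum_i\mathbb E\|\hat g_{i,e}-g_{i,e}\|^2\le\exp(-\varphi s)\,\Gamma+\frac{h^2\sigma_{\mathcal C}}\varphi\le\frac{\sigma^2}{nT}.$$
By Assumption 2, the average of the $g_{i,e}$ estimates $\nabla f(x_e)$ with mean squared error at most $\sigma^2/(nb_e)$. Since $b_e\le T$, (9) follows.

**(i)** Summing (8) and using (9) gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}E+\frac{4\sigma^2E}{n\bar b}\le\frac{4L\Delta}{\bar E}+8\sqrt{\frac{L\Delta\sigma^2}{n\bar b}}+\frac{4\sigma^2}{n\bar b}.$$

**(ii)** Let $\Delta_e=\mathbb Ef(x_e)-f^*$. By (8), (9) and Assumption 4, $\Delta_{e+1}\le(1-a)\Delta_e+\sigma^2/(Lnb_e)$. Since $1-a\le(1-a/2)^2$,
$$\Delta_E\le(1-a)^E\Delta+\frac{2\sigma^2}{Lna\bar b}\sum_{j\ge0}\Big(1-\frac a2\Big)^j\le\Delta\exp(-a\bar E)+\frac{16L\sigma^2}{\nu^2n\bar b}.$$

Both claims now follow from $\bar b\ge\delta T/4$ and $\bar E\ge T/(4(B+\Upsilon))$. ∎

## Appendix E. The Proofs of Theorems 3 and 4

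Let $N=nT$, and use the construction of Appendix B with an integer $1\le K\le16\delta N$ to be chosen at the end.

**(i) The instance.** A sample is a pair $\xi=(U,\vartheta)$, where $U\in\mathbb R^{d\times D}$ has orthonormal columns and $\vartheta$ is a type. The loss is
$$F(x,\xi)=G_\vartheta(U^\top\rho(x))+\tfrac12\|x\|^2.$$
Under the distribution $\mathcal D_U$, the matrix $U$ is fixed and the type is random. There are finitely many types, so the gradients are unbiased. The expected loss is the function $f$ of Lemma 4, with $V$ the first $K$ columns of $U$.

By Lemmas 4 and 5 and the bound on the Jacobian of $\rho$, there is a universal $C_0\ge1$ with the following properties. The gradient of $f$ is $C_0$-Lipschitz, $f(0)-f^*\le C_0K$, the P–Ł condition holds with constant $1/(C_0K)$, and the variance is at most $C_0\delta N/K$.

**(ii) Progress is bounded by the displayed labels.** Draw $U$ uniformly and fix a regular list of types. By adding queries, we may assume that the algorithm makes exactly $Q$ of them.

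The player of Lemma 1 can simulate the algorithm. For a query at $x$ to a sample of type $(m,b_m)$, the player submits $\rho(x)$, learns $w=U^\top\rho(x)$, and submits $g=\nabla G_{m,b_m}(w)$. The vectors $x$, $w$ and $Ug$ determine the value and gradient of the loss. In the last round the player submits $\rho(\hat x)$. Write $(\hat y,\hat z)=U^\top\rho(\hat x)$ and $\hat A=A(\hat y,\hat z)$.

Apply Lemma 1 with $\eta=\theta/(8R)$ and $\beta=\delta e^{-\epsilon}/8$. The numbers $D$, $1/\eta$ and $1/\delta$ are polynomially bounded in $Q$, so $d\ge(1+\epsilon)Q^C$ suffices. On the event of Lemma 1, induction with Lemma 6(ii) places the first $t$ gradients in a $t$-admissible subspace, for every $t\le Q$. Lemma 6(i) then shows that, with probability at least $1-\beta$,
$$\hat A\subseteq S^*\qquad\text{and}\qquad|\hat y_j|\le\tfrac1{10}\ \text{ for all }j>b(\hat A).\tag{10}$$

**(iii) Privacy bounds the displayed labels.** Let $m\in S^*$. Replace $m$ by an unused label, which gives another regular list. For fixed $U$, the two datasets differ in one sample, and $\{x:m\in A(U^\top\rho(x))\}$ is a fixed measurable set. Apply (1) to this set and average over $U$.

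For the modified list, (10) bounds the averaged probability of this set by $\beta$. For the original list we conclude that
$$\mathbb P\{m\in\hat A\}\le e^\epsilon\beta+\delta\le2\delta,\qquad\text{and hence}\qquad\mathbb E\,b(\hat A)\le2\delta\,b(S^*).$$

Now draw the $N$ types independently. The list fails to be regular with probability at most $Np_*+N^2/(2M)\le\frac18$. It is regular but violates (10) with probability at most $\beta\le\frac18$. The expected number of informative samples is at most $Np$, so Markov's inequality gives
$$\mathbb P\{\text{the list is regular and }b(\hat A)>K/2\}\le\frac{4\delta Np}K=\frac14.$$

Thus, with probability at least $\frac12$, at least $K/2$ coordinates of $\hat y$ are less than $1$. Fix a matrix $U$ for which this probability is at least $\frac12$. By Lemma 4(ii), under $\mathcal D_U$,
$$\mathbb P\{\|\nabla f(\hat x)\|\ge1\ \text{ and }\ f(\hat x)-f^*\ge K/4\}\ge\tfrac12.\tag{11}$$

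**(iv) Scaling.** Let $\gamma^2=\sigma^2K/(4C_0^2\delta N)$, and replace the loss by
$$\frac{C_0\gamma^2}L\,F\Big(\frac{Lx}{C_0\gamma},\xi\Big).$$
Rescaling affects neither privacy nor the number of queries. The new instance satisfies Assumptions 1 and 2. Its initial gap is at most $\sigma^2K^2/(4L\delta N)$, and it satisfies the P–Ł condition with constant $L/(C_0^2K)$. By (11), with probability at least $\frac12$,
$$\|\nabla f(\hat x)\|^2\ge\frac{\sigma^2K}{4C_0^2\delta N}\qquad\text{and}\qquad f(\hat x)-f^*\ge\frac{\sigma^2K^2}{16C_0L\delta N}.\tag{12}$$

For Theorem 3, let $K_0=\sqrt{L\Delta\delta N}/\sigma$ and $K=\lceil K_0\rceil$. The hypothesis gives $1\le K_0\le\delta N$. Hence $K\le2K_0\le16\delta N$, and the initial gap is at most $\Delta$. The first inequality in (12) proves the theorem.

For Theorem 4, assume $L/\nu\ge C_0^2$ and let $K=\lfloor L/(C_0^2\nu)\rfloor$. Then $K\ge1$ and $L/(2C_0^2\nu)\le K\le L/\nu\le\delta N$. The P–Ł constant is at least $\nu$, and the initial gap is at most $L\sigma^2/(4\nu^2\delta N)\le\Delta$. The second inequality in (12) proves the theorem. ∎
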